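\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\begin{document}

\title{Age of Information Scaling in Large Line-of-Sight Networks without Mega Update Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest average age that any scheme can achieve when $n$ source-destination (S-D) pairs in a unit square send fixed-size updates over a known Gaussian line-of-sight channel with wavelength $\lambda$. Time is counted in channel uses. We show that the age is at least $\min\{\sqrt n,\max\{1,n\lambda\}\}$ up to logarithmic factors, and we match this bound in two settings. For nodes on a regular grid, a hierarchical scheme attains it within a factor $n^{o(1)}$ for all but a vanishing fraction of the carriers in each octave. In particular, the age is $n^{o(1)}$ for such carriers when $\lambda\le1/n$. For randomly placed nodes and $\lambda\ge n^{-3/4}\log n$, a beamforming scheme attains it within logarithmic factors, which gives an age as low as $O(n^{1/4}\log^7n)$. To our knowledge, earlier schemes that pay for every transmitted bit do not go below order $\sqrt n$.
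\end{abstract}

\section{Introduction}

A destination that monitors a remote source needs recent information, and the age of information measures how recent its information is \cite{Survey}. A small age requires both frequent updates and quick delivery. When $n$ pairs share a wireless medium these requirements compete, and the basic question is how fast the age must grow with $n$.

The two requirements have well known scaling laws. Multihop routing gives an aggregate throughput of about $\sqrt n$ \cite{GK}, with a delay proportional to the throughput \cite{EMPS}. Under independent random phases, hierarchical cooperation makes the throughput almost linear \cite{OLT}, but in its delay-optimized form the delay is again proportional to the throughput up to logarithmic factors \cite{OL}. Since the time between updates is $n$ divided by the throughput, none of these schemes has an age below order $\sqrt n$. In the line-of-sight model, the wavelength $\lambda$ limits the spatial degrees of freedom \cite{FMM}, and for $\lambda\le n^{-1/2}$ the best throughput is about $\min\{n,1/\lambda\}$ \cite{LC,OLT2}. These capacity results do not determine the age.

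The works closest to ours are those of Buyukates, Soysal and Ulukus. They obtain an age of $O(n^{1/4}\log n)$ with a three-phase scheme \cite{BSU0}, and $O(n^{1/(3\cdot2^h+1)}\log n)$ with $h$ levels of hierarchy \cite{BSU1,BSU2}. Their links have exponential delays, and a \emph{mega update packet} holding the updates of a whole cell is served as quickly as one update. It is natural to ask whether hierarchy still drives the exponent to zero on a physical channel, where each bit takes time, and what the best possible age is. Age limits for mobile nodes under the protocol model are studied in \cite{ZYAP}.

In this paper we address both questions for the static line-of-sight channel. We assume that the channel is known and that computation takes no time. Theorem~\ref{thm:lower} is a lower bound for all schemes. Theorem~\ref{thm:reg} shows that, on a regular grid and for most carriers with $\lambda\le n^{-1/2}$, $h$ levels of hierarchy achieve $O(\max\{1,n\lambda\}\,n^{1/(h+2)+\epsilon})$. This meets the lower bound in the exponent as $h$ grows. Theorem~\ref{thm:rand} meets it up to logarithmic factors for random placement with $\lambda\ge n^{-3/4}\log n$. Table~\ref{tab} lists the exponents. We do not settle random placement at shorter wavelengths.

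\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
$\lambda=\Theta(n^{-\beta})$ & lower bound & regular & random\\\hline
$\beta\le1/2$ & $1/2$ & $1/2$ & $1/2$\\\hline
$1/2<\beta<3/4$ & $1-\beta$ & $1-\beta$ & $1-\beta$\\\hline
$3/4\le\beta<1$ & $1-\beta$ & $1-\beta$ & not settled\\\hline
$\beta\ge1$ & $0$ & $0$ & not settled\\\hline
\end{tabular}
\medskip
\caption{Exponent of $n$ in the optimal age. The regular column holds for most carriers.}
\label{tab}
\end{table}

In \cite{OLT,OL,LC}, one destination gathers all observations of a distributed MIMO transmission, so the delay grows with the size of the array. In our schemes the receiving cluster decodes by a parallel computation, and no node gathers all observations. As a result, delay no longer has to be proportional to throughput. On the grid, for most carriers with $\lambda\le1/n$, we get throughput $n^{1-o(1)}$ together with delay $n^{o(1)}$.

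We borrow several ideas. The recursion over clusters follows \cite{OLT,BSU1}. The routing tools are those of Bene\v{s} and of Valiant and Brebner \cite{Leighton,VB}. Beamforming by elongated clusters appears in \cite{JS,HL}. Lemma~\ref{lem:rank} is a version of the degrees-of-freedom limit of \cite{FMM}, which we prove for our kernel. The analysis on the grid uses the square function estimate of Guth, Wang and Zhang \cite{GWZ}.

\section{System Model and Age Metric}

There are $n$ nodes in the unit square. In the \emph{random placement} they are independent and uniform. In the \emph{regular placement}, $n$ is a power of $4$ and the nodes are exactly at the centers of a $\sqrt n\times\sqrt n$ array of equal squares. An independent uniform permutation assigns a destination to each node.

Let $k=2\pi/\lambda$ and let $r_{jl}$ be the distance between nodes $j$ and $l$. In slot $t$, node $j$ receives
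\begin{align}
Y_j[t]=\sum_{l\ne j}\frac{e^{\ii kr_{jl}}}{r_{jl}}X_l[t]+Z_j[t].
\end{align}
The noise is i.i.d.\ $\mathcal{CN}(0,1)$, and $E|X_l[t]|^2\le P$ for a constant $P>0$. As usual in this narrowband model, propagation time is neglected.

At the start of slot $t$, node $j$ observes its status $W_j[t]$. These are independent uniform words of $B$ bits, with $B$ fixed. A \emph{scheme} lets $X_j[t]$ be any function of the node's words so far, its past channel outputs, and shared randomness. The scheme may depend on $\lambda$, the positions and the pairing. At the end of slot $t$, the destination of $j$ declares a timestamp $u_j(t)\le t$ and a word. For every $j$ and $t$, this word must equal $W_j[u_j(t)]$ with probability at least $7/8$. Here $W_j[0]$ is a known constant. Our schemes have error probability at most $1/n$. The average age is
\begin{align}
\Delta=\limsup_{M\to\infty}\frac1{nM}\sum_{j=1}^n\sum_{t=1}^ME[\,t+1-u_j(t)\,],
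\end{align}
and $\Delta^*$ is its infimum over all schemes.

We write w.h.p.\ for an event whose probability over the positions and the pairing tends to $1$. Throughout, $n$ is large and $c$ denotes positive constants. Constants may depend on $P$, $B$ and the fixed parameters $h,\epsilon,\delta$ below, but not on $n$ or $\lambda$.

\section{Age Analysis of an Arbitrary Scheme}

Let $H$ be the channel matrix from the left half of the square to the right half.

\begin{lemma}\label{lem:rank}
For either placement, w.h.p., for all $0\le k\le n$ the matrix $H$ is entrywise within $O(n^{-2})$ of a matrix of rank $O((k+\sqrt n)\log^6n)$.
\end{lemma}

\begin{Proof}
For each power of two $s\in[n^{-1/2},1/4]$, cover the points at distance between $s$ and $2s$ to the right of the cut by $1/s$ squares of side $s$. W.h.p.\ only $O(\sqrt n)$ receivers remain uncovered, and their rows add $O(\sqrt n)$ to the rank.

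Fix one square, with center $y_0$. Let $p=\lceil10\log_2n\rceil$, $a=n^{-3}$ and, for $z\in\mathbb R^2$,
\begin{align*}
f(z)=e^{(\ii k-a)|z|}\,(1-e^{-p|z|/s})^p/|z|.
\end{align*}
For $|z|\ge s$ this is within $O(n^{-3})$ of $e^{\ii k|z|}/|z|$. When $\operatorname{Re}\zeta>0$, the Fourier transform of $e^{-\zeta|z|}/|z|$ at $\xi$ is
\begin{align*}
Q(\zeta)=2\pi(\zeta+\ii|\xi|)^{-1/2}(\zeta-\ii|\xi|)^{-1/2}.
\end{align*}
Hence $\hat f(\xi)$ is, up to sign, the $p$th difference of $Q$ with step $p/s$ at $a-\ii k$.

Let $D=\big||\xi|-k\big|$. Within distance $D/2$ of the line $\operatorname{Im}\zeta=-k$, the function $Q$ is analytic and $|Q|\le4\pi/D$. Cauchy's estimate for $Q^{(p)}$ gives
\begin{align*}
|\hat f(\xi)|\le\frac{4\pi}{D}\left(\frac{2p^2}{sD}\right)^p.
\end{align*}
So in the inversion formula for $f(y-x)$, the region $D\ge4p^2/s$ contributes $O(2^{-p}(k+p^2/s))=O(n^{-9})$.

The remaining region has area $O(n^2)$, and $|\hat f|\le\|f\|_1\le2\pi n^3$ on it. Cover it by $O((ks+p^2)p^2)$ squares of side $1/s$. On the one with center $\xi_0$, write
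\begin{align*}
e^{\ii\xi\cdot(y-x)}=e^{\ii\xi\cdot(y_0-x)}\,e^{\ii\xi_0\cdot(y-y_0)}\,e^{\ii(\xi-\xi_0)\cdot(y-y_0)}.
\end{align*}
The last exponent has modulus at most $1/2$. Replacing that factor by its Taylor polynomial of degree $p$ causes a total error of $O(2^{-p}n^5)$. As a function of $y$, the result lies in a space of dimension $O((ks+p^2)p^4)$ that does not depend on $x$. Summing over all receiver squares gives rank $O(kp^5+\sqrt np^6)$.
\end{Proof}

\begin{theorem}\label{thm:lower}
For either placement, w.h.p., for all $\lambda>0$,
\begin{align}
\Delta^*\ge\max\left\{1,\ \frac{c\min\{n\lambda,\sqrt n\}}{\log^7n}\right\}.
\end{align}
\end{theorem}

\begin{Proof}
Since $\Delta^*\ge1$ by definition, we may assume $k\le n$. W.h.p.\ all distances exceed $n^{-2}$, so the singular values of $H$ are polynomially bounded. By Lemma~\ref{lem:rank}, after the first $O((k+\sqrt n)\log^6n)$ of them their squares sum to $O(n^{-2})$. Thus
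\begin{align}
C:=\log\det(I+nPHH^*)=O((k+\sqrt n)\log^7n).\label{cut}
\end{align}
W.h.p.\ the set $J$ of left sources with right destinations has $|J|\ge n/5$.

Take a scheme with finite age $\Delta$ and let $w=\lceil80\Delta\rceil$. At some time $t\ge w$ the expected age, averaged over all pairs, is at most $2\Delta$. Let $p_j$ be the probability that $u_j(t)>t-w$ and the declared word is correct. By Markov's inequality, the average of $p_j$ over $J$ is at least $3/4$.

Let $V_j$ consist of the words of source $j$ in slots $t-w+1,\dots,t$. Let $U$ consist of the shared randomness and of the words and outputs of all right nodes through slot $t$. If $V_j$ and $U$ were independent, the event defining $p_j$ would have probability at most $1/2$. Pinsker's inequality gives $I(V_j;U)\ge2(p_j-1/2)_+^2$ nats. The $V_j$ are independent, so by convexity
\begin{align*}
I((V_j)_{j\in J};U)\ge\sum_{j\in J}I(V_j;U)\ge n/40.
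\end{align*}

With its last $w$ slots of outputs removed, $U$ is independent of $(V_j)_{j\in J}$. In each of these $w$ slots the inputs of the right nodes are determined by their past, and the covariance of the left inputs is at most $nPI$. By the chain rule each slot adds at most $C$ to the mutual information. Hence $wC\ge n/40$, and $w\le81\Delta$ completes the proof.
\end{Proof}

\section{Proposed Transmission Schemes}

\subsection{Outline of the Schemes}

We divide the square into $N\times N$ cells, where $N$ is a power of two. We always choose $N$ so that each cell has between $\mu/2$ and $2\mu$ nodes, with $\mu=n/N^2$. One node in each cell, its \emph{leader}, stores data and computes for the cell. A \emph{$b$-block} is an aligned square of $b\times b$ cells, with $b$ a power of two.

From now on the side of a cell is the unit of length. After rescaling the signals, inputs of modulus $1$ are allowed, the noise variance is $1/(PN^2)$, and the gain across a displacement $z$ is
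\begin{align}
g(z)=e^{\ii\kappa|z|}/|z|,\qquad\kappa=k/N.
\end{align}

All transmissions are built from \emph{trials}. A trial carries inputs $X_a\in\{\pm1\}$ on at most $n$ streams $a$. The receiver of stream $a$ obtains
\begin{align*}
S_a=\sum_{a'}G_{aa'}X_{a'}+Z_a
\end{align*}
up to a rounding error. The gains $G$ and the noise $Z$ may be random, but do not depend on the inputs.

\begin{lemma}\label{lem:trial}
Suppose that, given a random variable $\sigma$, the pairs $(G,Z)$ of successive trials are i.i.d. Suppose that stream $a$ has rounding error at most $\gamma/4$ and satisfies
\begin{align}
\operatorname{Re}E[G_{aa}\mid\sigma]&\ge\gamma>0,\label{gain}\\
E\Big[\sum_{a'}|G_{aa'}|^2+|Z_a|^2\Big]&\le\Lambda\gamma^2.\label{power}
\end{align}
Then $\lceil32\Lambda\rceil$ trials carry one bit on each stream, and the bit of stream $a$ is wrong with probability at most $1/8$.
\end{lemma}

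\begin{Proof}
Write bits as signs. In every trial, each sender multiplies its bit by a fresh shared random sign, and its receiver multiplies $S_a$ by the same sign. The inputs are then uniform and independent of the bits, and the receiver holds the bit times $X_aS_a$. We have $E[X_aS_a\mid\sigma]=E[G_{aa}\mid\sigma]$ and $E|X_aS_a|^2\le\Lambda\gamma^2$. By Chebyshev's inequality, the average of $X_aS_a$ over the trials is within $\gamma/2$ of its conditional mean with probability at least $7/8$. In that case the real part of the receiver's average has the sign of the bit.
\end{Proof}

We call this an \emph{attempt}. If each bit is wrong with probability at most $1/4$ in an attempt, then a majority vote over $O(\log n)$ independent attempts makes all bits correct with probability $1-O(n^{-10})$.

In a \emph{local step}, one node in each cell sends a bit to a node within a fixed distance. To do this, activate in turn the classes of cells modulo a large constant, and let each receiver divide by its own gain. Then $\gamma=1$ and $\Lambda=O(\log n)$ for any positions inside the cells, because $\sum|m|^{-2}=O(\log n)$ over nonzero $m\in\mathbb Z^2$ with $|m|\le2N$. So a local step takes $O(\log^2n)$ slots.

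An \emph{exchange of length $L=2^j$} fixes one of the two coordinates and pairs the cells that differ only in binary digit $j$ of that coordinate. Each leader sends one bit to its partner. By multihop, this takes $2L$ local steps.

\begin{lemma}\label{lem:route}
Suppose each cell must send at most $w$ bits and receive at most $w$ bits, in a known pattern, and each bit stays in its $b$-block. Then $O(w\log n)$ exchanges of length less than $b$ suffice.
\end{lemma}

\begin{Proof}
By K\H{o}nig's edge coloring theorem, the traffic splits into $w$ partial permutations. By Bene\v{s}'s theorem \cite{Leighton}, any permutation of $\{0,1\}^d$ is a product of $2d-1$ stages, each consisting of disjoint swaps along one digit.
\end{Proof}

Let $\tau\ge\log^2n$ bound the duration of any exchange. A \emph{session} serves every S-D pair once. By K\H{o}nig's theorem, the pairs split into at most $2\mu$ batches, each with at most one source and one destination in a cell. In a batch, the sources pass their current words to their leaders, Lemma~\ref{lem:route} moves the words to the destination cells, and the leaders pass them on. A batch takes $O(\tau\log n)$ slots. The age never exceeds two sessions, so
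\begin{align}
\Delta=O(\mu\tau\log n).\label{session}
\end{align}

Our sessions contain $O(n^2)$ local steps and exchanges, counting nested ones. For each, the probability that it fails while the steps inside it succeed is $O(n^{-10})$. A session therefore fails with probability $O(n^{-8})$.

With multihop alone, $\tau=O(N\log^2n)$. Take $\mu=1$ for the regular placement and $\mu$ a large multiple of $\log n$ for the random placement. For every $\lambda$, and w.h.p., this gives
\begin{align}
\Delta^*=O(\sqrt n\log^4n).\label{multihop}
\end{align}
Our task is to make long exchanges faster.

\subsection{Detailed Description for the Regular Placement}

Fix $h\ge0$. Let $k_0\ge\sqrt n$ and $k\in[k_0,2k_0]$. Let $N$ be the largest power of two with $N^2\le\min\{n,k_0\}$. Then
\begin{align}
\mu=O(\max\{1,n\lambda\}),\qquad\kappa_0:=k_0/N\ge N.\label{choice}
\end{align}
The leaders are the lower left nodes of their cells, so they form a unit lattice. Let $q$ be the smallest power of two with $q^{h+2}\ge N$. For large $n$ we have $q\ge8$.

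Exchanges of length $L\le q^2$ use multihop. For $L>q^2$ let $b=L/q$, so that $8b\le L\le b^2$. Each $b$-block $\cA$ must send its bits to a block $\cB=\cA+v$, where $v$ is an axis vector of length $L$. We label the cells of each block by $\{0,\dots,b-1\}^2$. The gain from cell $x$ of $\cA$ to cell $y$ of $\cB$ is $g(v+y-x)$. The channel is thus a convolution, and we decode it with a Fourier multiplier.

For $z\in\mathbb Z^2$ and $\omega\in\frac{2\pi}{4b}\{0,\dots,4b-1\}^2$, define
\begin{align}
f(z)&=\Big(1-\frac{|z_1|}b\Big)_+\Big(1-\frac{|z_2|}b\Big)_+g(v+z),\nonumber\\
\hat f(\omega)&=\sum_zf(z)e^{-\ii\omega\cdot z},\qquad\gamma=\avg_\omega|\hat f(\omega)|.\label{gamma}
\end{align}
Choose $m(\omega)$ of modulus $1$ with $m\hat f=|\hat f|$, and let $\chi(z)=\avg_\omega m(\omega)e^{\ii\omega\cdot z}$. Convolution with $\chi$ is unitary on $\mathbb Z_{4b}^2$. A trial has three phases.

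{\bf Phase~I. Shuffling the inputs:} Draw a uniform $r\in\{0,\dots,b-1\}^2$. In all blocks, move the input of cell $a$ to cell $a\oplus r$, where $\oplus$ is binary addition without carry. This takes $O(\log n)$ exchanges of length less than $b$. Each stream now has a uniform position in its block.

{\bf Phase~II. Block transmissions:} Blocks whose corners are congruent modulo $4L$ transmit together for one slot, and their partners listen. All blocks are served in $16q^2$ slots. Let $Y_y$ be the output of cell $y$ of $\cB$ in the slot of $\cA$.

{\bf Phase~III. Equalizing inside the blocks:} Each block computes
\begin{align*}
S_x=\sum_y\chi(x-y)Y_y
\end{align*}
and undoes the shuffle. To compute $S$, pad $Y$ with zeros to $\mathbb Z_{4b}^2$ and store entry $x$ in cell $x\bmod b$, so that each cell holds $16$ entries. Run a radix-2 fast Fourier transform in place, multiply by $m$, and run the transform backwards. Each of the $O(\log n)$ stages combines entries whose indices differ in one binary digit. These entries lie in one cell or are joined by an exchange of length less than $b$.

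The outputs are $O(n)$ in modulus except with probability $O(n^{-10})$, and a stage at most doubles earlier rounding errors. Hence $O(\log n)$ bits per entry give accuracy $n^{-3}$, and the phase takes $O(\log^2n)$ exchanges.

We check the conditions of Lemma~\ref{lem:trial}, with $\sigma$ constant. The position of a stream is uniform, so
\begin{align*}
E[G_{aa}]&=\frac1{b^2}\sum_{x,y}\chi(x-y)g(v+y-x)\\
&=\sum_z\chi(-z)f(z)=\avg_\omega m\hat f=\gamma.
\end{align*}
By unitarity, with $x'$ ranging over the leaders that transmit in the same slot and $y$ over the leaders of $\cB$,
\begin{align*}
E\sum_{a'}|G_{aa'}|^2\le\frac1{b^2}\sum_y\sum_{x'}\frac1{|y-x'|^2}=O\Big(\frac{\log n}{q^2}\Big).
\end{align*}
Here we used that the active block $\cA+4Ll$, $l\in\mathbb Z^2$, is at distance at least $cL(1+|l|)$ from $\cB$. The noise variance is at most $1/(PN^2)=O(q^{-2})$. It remains to bound $\gamma$ from below.

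\begin{lemma}\label{lem:flat}
Fix $0<\delta<1/4$. For all $k\in[k_0,2k_0]$ outside a set of measure $O(k_0n^{-\delta}\log n)$, every exchange of length $L>q^2$ has $\gamma^2\ge cn^{-2\delta}q^{-2}$.
\end{lemma}

The proof is in Section~\ref{note}.

\begin{theorem}\label{thm:reg}
Fix an integer $h\ge0$ and $\epsilon>0$. Consider the regular placement and any $k_0\ge\sqrt n$. For all $k\in[k_0,2k_0]$ outside a set of measure $o(k_0)$, and for every pairing,
\begin{align}
\Delta^*=O\left(\max\{1,n\lambda\}\,n^{\frac1{h+2}+\epsilon}\right).
\end{align}
\end{theorem}

\begin{Proof}
We may assume $\epsilon<1/4$. Apply Lemma~\ref{lem:flat} with $\delta=\epsilon/(2h+1)$. Then $\Lambda=O(n^{2\delta}\log n)$, so an exchange needs $O(n^{2\delta}\log^2n)$ trials. Let $\tau(L)$ be the longest duration of an exchange of length at most $L$. The three phases give, for $L>q^2$,
\begin{align*}
\tau(L)=O(n^{2\delta}\log^4n)\,\big(q^2+\tau(L/q)\big).
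\end{align*}
Also $\tau(q^2)=O(q^2\log^2n)$. Since $N\le q^{h+2}$, at most $h$ levels are needed, and
\begin{align*}
\tau=O(q^2n^{2h\delta}\log^{4h+2}n).
\end{align*}
Finally $q^2\le4n^{1/(h+2)}$, so (\ref{session}) and (\ref{choice}) give the result.
\end{Proof}

Let $h\to\infty$ and $\epsilon\to0$ slowly, and use (\ref{multihop}) for $k_0<\sqrt n$. With Theorem~\ref{thm:lower} we obtain, w.h.p.,
\begin{align}
\Delta^*=n^{o(1)}\min\{\sqrt n,\max\{1,n\lambda\}\}
\end{align}
for the regular placement and all but a vanishing fraction of the carriers in any octave.

Some carriers must be excluded. By Dirichlet's approximation theorem, there are arbitrarily large $k$ for which every $kr_{jl}$ is within $n^{-3}$ of $2\pi\mathbb Z$. For these, $H$ is entrywise within $n^{-2}$ of its value at $k=0$. The proof of Theorem~\ref{thm:lower} then gives $\Delta^*\ge c\sqrt n/\log^7n$.

\subsection{Detailed Description for the Random Placement}

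With random positions the channel is not a convolution. We instead make lines of cells act as directional antennas.

Let $n^{-3/4}\log n\le\lambda\le n^{-1/2}$, and let $c_0$ be a small absolute constant. Choose the power of two $T$ with $c_0/8<k/T^3\le c_0$ and set $N=T^2$. Then
\begin{align*}
c_0T/8<\kappa\le c_0T,\qquad\mu=n/T^4\ge c\log^{4/3}n.
\end{align*}
By the Chernoff bound, w.h.p.\ every cell has between $\mu/2$ and $2\mu$ nodes. We condition on the pairing and on the cell of each node. The nodes are then independent and uniform in their cells.

Exchanges of length less than $T$ use multihop. A longer exchange is a permutation $\pi$ of the $T$-blocks that preserves positions inside blocks. Cut the square into eight equal vertical strips, and treat the $64$ ordered pairs $(\cS,\cS'')$ of strips in turn. Extend the part of $\pi$ that goes from $\cS$ to $\cS''$ to a bijection $\pi'$ between their blocks, using dummy bits. Choose a strip $\cS'$ that is not equal or adjacent to either one.

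An attempt draws a uniform bijection $\sigma$ from the blocks of $\cS$ to those of $\cS'$. It makes one \emph{hop} along $\sigma$ and a second along $\pi'\sigma^{-1}$. Both maps are uniform bijections between strips at least $N/8$ apart, so we describe only the first hop.

Let $\cB=\sigma(\cA)$. Let $x_\cA$ be the center of $\cA$, and write the center of $\cB$ as $x_\cA+D\bu$ with $|\bu|=1$. Then $N/8\le D\le\sqrt2N$ and $|\bu_1|\ge1/9$. For integers $0\le m<T/64$, \emph{lane $m$} of $\cA$ or of $\cB$ consists of the cells of that block whose centers $z$ satisfy
\begin{align*}
m\le\bu^\perp\cdot(z-x_\cA)<m+1.
\end{align*}
A lane has at most $9$ cells in each column, and at least one in each column within $T/64$ of the center of the block. It therefore has between $cT$ and $9T$ cells. The columns that it meets are consecutive, so its cells form a path with steps of bounded length.

Each trial within an exchange uses a new node of every cell, chosen by label, as the \emph{antenna} of the cell. A trial has $64T$ long-range slots, of which $64$ serve each column of $\cA$. Such a slot carries $T/64$ inputs of that column, one on each lane.

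{\bf Phase~I. Filling the lanes:} By Lemma~\ref{lem:route}, move the $64T$ inputs of each lane to its cells, $O(1)$ to a cell. Pass them along the lane until all its antennas know them. This takes $O(T\log n)$ local steps.

{\bf Phase~II. Simultaneous beams:} All blocks of $\cS$ transmit together. An antenna at $x$ sends $e^{\ii\kappa\bu\cdot x}$ times the current input of its lane, where $\bu$ is the direction of its own block.

{\bf Phase~III. Separating the lanes:} For each slot, lane $m'$ of $\cB$ forms $R_{m'}=\sum_ye^{-\ii\kappa\bu\cdot y}Y_y$ over its antennas $y$. The statistic for the stream sent on lane $m$ is
\begin{align}
S=\sum_{m'}e^{-\ii\kappa(m-m')^2/(2D)}R_{m'}.\label{stat}
\end{align}
Each lane computes its $64T$ sums by pipelining and spreads them over its cells, $O(1)$ to a cell. Lemma~\ref{lem:route} moves the sums of each slot to the column that the slot serves, one sum to a cell. The $T$ sums in a column are then passed to all its cells, and each cell evaluates its own statistic. With $O(\log n)$ bits per number, this takes $O(T\log^2n)$ local steps.

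\begin{lemma}\label{lem:beam}
Conditioned on any value of $\sigma(\cA)$, each stream of $\cA$ satisfies (\ref{gain}) and (\ref{power}) with $\gamma=cT$ and $\Lambda=O(1)$.
\end{lemma}

\begin{Proof}
Let stream $a$ use lane $m$. Only streams of the same slot interfere with it.

\emph{The signal.} Take $x$ in lane $m$ of $\cA$ and $y$ in lane $m'$ of $\cB$. Then $s=\bu\cdot(y-x)=D+O(T)$ and $t=\bu^\perp\cdot(y-x)=m'-m+O(1)$. Hence
\begin{align*}
|y-x|-s=\frac{t^2}{s+|y-x|}=\frac{(m-m')^2}{2D}+O\Big(\frac TN+\frac{T^3}{N^2}\Big).
\end{align*}
The error is $O(1/T)$ with an absolute constant. For small $c_0$, every term of $G_{aa}$ therefore has phase at most $\pi/3$ in absolute value. There are at least $cT^3$ terms, each of modulus at least $1/(\sqrt2N)$. Thus $\operatorname{Re}G_{aa}\ge cT$ always.

\emph{The receive pattern.} Let $\psi(y)$ be the weight that (\ref{stat}) gives to an antenna at $y$. It has modulus $1$ on the lanes of $\cB$ and vanishes elsewhere. For $x\in\cS$ let
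\begin{align*}
F(x)=\sum_{\text{antennas }y}\psi(y)g(y-x).
\end{align*}
The antennas are independent, so $F(x)$ has variance $O(T^2/N^2)=O(T^{-2})$. Its mean is $\bar F(x)=\int\psi(y)g(y-x)\,dy$.

We use H\"ormander's estimate \cite{Hor}. If $A$ is smooth with compact support, $\Phi$ is smooth and real, and $\partial_s\partial_t\Phi\ne0$ on the support of $A$, then the operator with kernel $A(s,t)e^{\ii\nu\Phi(s,t)}$ has norm $O(\nu^{-1/2})$ on $L^2(\mathbb R)$. The bound is uniform over compact smooth families. Take $\Phi=\sqrt{d^2+(s-t)^2}$ with $d\in[1/8,1]$, for which $\partial_s\partial_t\Phi=-d^2/\Phi^3$. Take $A=1/\Phi$ on $[0,1]^2$ and $\nu=\kappa N$.

After rescaling by $N$, this shows that the kernel $g(y-x)$ has norm $O(T^{-3/2})$ between a vertical line of $\cS'$ and a vertical line of $\cS$. On each vertical line $\psi$ has $L^2$ norm at most $T^{1/2}$, and $\cB$ has width $T$. Minkowski's inequality gives $\int_0^N|\bar F(x_1,x_2)|^2dx_2=O(1)$ for each $x_1$. Integrating over $x_1$ and adding the variance,
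\begin{align}
E\int_\cA|F|^2=O(T),\qquad E\int_\cS|F|^2=O(T^2).\label{pattern}
\end{align}

\emph{The interference.} Let $x_p$ be the antenna of cell $p$. A lane $a'$ with direction $\bu'$ has
\begin{align*}
G_{aa'}=\sum_{p\in a'}F(x_p)e^{\ii\kappa\bu'\cdot x_p}.
\end{align*}
By Cauchy--Schwarz, the lanes of $\cA$, including $a$ itself, contribute at most $9T\,E\int_\cA|F|^2=O(T^2)$ to (\ref{power}).

Now take another block $\cA'$. Condition on $F$ and $\sigma$, and split each $G_{aa'}$ into its mean and its fluctuation. The lanes of $\cA'$ are disjoint, so together they contribute at most
\begin{align}
\int_{\cA'}|F|^2+9T\sum_{p\subset\cA'}\Big|\int_pF(x)e^{\ii\kappa\bu'\cdot x}dx\Big|^2.\label{other}
\end{align}
The target $\sigma(\cA')$ is independent of $F$ and uniform over $T^2/8-1$ blocks, which lie in $T/8$ columns of blocks. Along one such column $\kappa\bu'_2$ is monotone, and its successive values differ by at least $c\kappa T/N\ge c$.

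For frequencies $\xi$ separated by a constant,
\begin{align*}
\sum_\xi\Big|\int_0^1\phi(t)e^{\ii\xi t}dt\Big|^2=O\Big(\int_0^1|\phi|^2\Big).
\end{align*}
This follows from Plancherel's theorem and the bound $|\hat\phi(\xi)|^2\le2\int_\xi^{\xi+1}(|\hat\phi|^2+|\hat\phi'|^2)$. Apply it on each vertical segment of $p$, after using Cauchy--Schwarz in $x_1$. The squared integral in (\ref{other}) then has mean $O(T^{-1})\int_p|F|^2$ over $\sigma(\cA')$.

So (\ref{other}) has mean $O(E\int_{\cA'}|F|^2)$. By (\ref{pattern}), all blocks together contribute $O(T^2)$. The noise variance is $O(T^2/N^2)$, and (\ref{power}) follows.
\end{Proof}

\begin{theorem}\label{thm:rand}
For the random placement and any $\lambda=\lambda(n)\ge n^{-3/4}\log n$, w.h.p.,
\begin{align}
\Delta^*=O\left(\min\{n\lambda,\sqrt n\}\log^6n\right).
\end{align}
\end{theorem}

\begin{Proof}
For $\lambda>n^{-1/2}$ use (\ref{multihop}). Otherwise, the trials of a hop are i.i.d.\ given $\sigma$, since they use distinct antennas. Follow a bit from block $\cA$ and condition on $\sigma(\cA)$. This fixes one pair of blocks in each of the two bijections and leaves the rest of each uniform. By Lemmas~\ref{lem:trial} and~\ref{lem:beam}, $O(1)$ trials per hop deliver the bit over both hops with error probability at most $1/4$.

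Attempts with new antennas and a new $\sigma$ are independent. An exchange therefore needs $O(\log n)$ trials, and each cell has enough nodes for them. A trial takes $O(T\log^4n)$ slots, so $\tau=O(T\log^5n)$. Since $\mu T=n/T^3=O(n\lambda)$, (\ref{session}) gives the stated age.

The failure probability of a session is $O(n^{-8})$ on average over the positions. By Markov's inequality, w.h.p.\ it is at most $1/n$ for the realized positions.
\end{Proof}

Both schemes also give throughput and delay guarantees, because an update is in transit only during its own batch. Here delay is counted from the departure at the source, as in \cite{EMPS,OL}. For the regular placement and most carriers with $k\ge\sqrt n$, the throughput is $n^{-o(1)}\min\{n,k\}$ and the delay is $n^{o(1)}$. For the random placement with $n^{-3/4}\log n\le\lambda\le n^{-1/2}$, the throughput is $\Omega(k/\log^6n)$ and the delay is $O(k^{1/3}\log^6n)$. Both throughputs have the optimal exponent, by (\ref{cut}) and the trivial bound $C=O(n\log n)$.

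\section{Note on the Gain of the Equalizer}\label{note}

We now prove Lemma~\ref{lem:flat}. The gain $\gamma$ is large unless $\hat f$ concentrates on few frequencies. We rule out concentration with a fourth moment, which leads to a counting problem on the light cone.

We use the following result \cite[Theorem~1.1]{GWZ}. Let $\Gamma=\{\xi_1^2+\xi_2^2=\xi_3^2,\ 1/2\le\xi_3\le1\}$ and $R\ge1$. Cover the $1/R$-neighborhood of $\Gamma$ by finitely overlapping sectors $\theta$ of angular width $R^{-1/2}$, and let $\psi_\theta\ge0$ be a subordinate smooth partition of unity. If $\hat F$ is supported in this neighborhood and $\hat F_\theta=\psi_\theta\hat F$, then for every $\delta>0$,
\begin{align}
\int_{\mathbb R^3}|F|^4\le C_\delta R^\delta\int_{\mathbb R^3}\Big(\sum_\theta|F_\theta|^2\Big)^2.\label{gwz}
\end{align}
Demeter, Guth and Wang \cite{DGW} showed that (\ref{gwz}) yields estimates of the following kind for a full-size piece of the cone. We need a sharp bound for a narrow piece, because a loss of a power of $q$ would be paid at every level of the hierarchy.

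\begin{lemma}\label{lem:count}
Let $L,b$ be positive integers with $8b\le L\le b^2$, and let $\Omega=\{z\in\mathbb Z^2:\|z-(L,0)\|_\infty<b\}$. Let $\mathcal N$ be the number of $(z^1,z^2,z^3,z^4)\in\Omega^4$ with
\begin{align*}
z^1+z^2=z^3+z^4,\quad\big||z^1|+|z^2|-|z^3|-|z^4|\big|\le1/L.
\end{align*}
Then $\mathcal N=O(L^\delta b^4)$ for every fixed $\delta>0$.
\end{lemma}

\begin{Proof}
The assumptions imply $L\ge64$. The points $\xi_z=\frac2{3L}(z,|z|)$, $z\in\Omega$, lie on $\Gamma$. Let $R=L^2/4$ and
\begin{align*}
\hat F(\xi)=\sum_{z\in\Omega}\phi(R(\xi-\xi_z)),
\end{align*}
where $0\le\phi\le1$ is smooth, is supported in the unit ball, and equals $1$ on the ball of radius $1/2$. Write both sides of (\ref{gwz}) as integrals over frequencies with $\eta^1+\eta^2=\eta^3+\eta^4$. All integrands are nonnegative.

A quadruple counted by $\mathcal N$ has $|\xi_{z^1}+\xi_{z^2}-\xi_{z^3}-\xi_{z^4}|\le1/(6R)$. It contributes at least $cR^{-9}$ on the left. On the right, a quadruple contributes $O(R^{-9})$ to the integral, because $\sum_\theta\psi_\theta(\eta)\psi_\theta(\eta')\le1$. It contributes nothing unless
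\begin{gather}
z^1-z^3=z^4-z^2=:d,\label{c1}\\
\big|(|z^1|-|z^3|)-(|z^4|-|z^2|)\big|\le24/L,\label{c2}\\
|\arg z^1-\arg z^3|+|\arg z^2-\arg z^4|=O(1/L).\label{c3}
\end{gather}
Equality holds in (\ref{c1}) because the two sides are integer vectors at distance at most $24/L<1$. It suffices to show that (\ref{c1})--(\ref{c3}) have $O(b^4\log^2L)$ solutions.

There are $O(b^4)$ solutions with $d=0$, so let $d\ne0$. Write $\bu_s=(\cos(s/L),\sin(s/L))$, $j=\lfloor L\arg z^3\rfloor$ and $j'=\lfloor L\arg z^2\rfloor$. Then $|j|,|j'|\le\min\{L/4,2b\}$. Given $j$ and $j'$, each of $z^3$ and $z^2$ lies in a strip of bounded width, and so has $O(b)$ possible values.

If the argument of $z\in\Omega$ is within $O(1/L)$ of $j/L$, then $\bu_j^\perp\cdot z=O(1)$ and $|z|=\bu_j\cdot z+O(1/L)$. Thus (\ref{c2}) and (\ref{c3}) give
\begin{gather*}
\bu_j^\perp\cdot d=O(1),\qquad\bu_{j'}^\perp\cdot d=O(1),\\
(\bu_j-\bu_{j'})\cdot d=O(1/L).
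\end{gather*}
Note that $\bu_j-\bu_{j'}=2\sin(\frac{j-j'}{2L})\,\bu^\perp_{(j+j')/2}$. Let $\vartheta\in(-\pi/2,\pi/2]$ be the angle of the line spanned by $d$, and let $K=L/|d|\ge2$. For $|s|\le L/4$ we have $|\bu_s^\perp\cdot d|\ge c|s-L\vartheta|/K$. Therefore
\begin{gather*}
|j-L\vartheta|+|j'-L\vartheta|=O(K),\\
|j-j'|\,|j+j'-2L\vartheta|=O(K).
\end{gather*}
There are $O(K)$ such pairs with $j=j'$. Each nonzero difference $l=j-j'$ has $|l|=O(K)$ and allows $O(1+K/|l|)$ pairs. So each $d$ allows $O(K\log L)$ pairs $(j,j')$.

Finally, $\bu_j^\perp\cdot d=O(1)$ forces $|d_2|=O(1+|d_1|b/L)$, and $|d_1|<2b$. Over these $d$,
\begin{align*}
\sum_d\frac1{|d|}=O\Big(1+\sum_{l=1}^{2b}\frac{1+lb/L}{l}\Big)=O\Big(\log L+\frac{b^2}L\Big).
\end{align*}
The number of solutions with $d\ne0$ is thus $O(b^2L\log^2L+b^4\log L)$. Since $L\le b^2$, this is $O(b^4\log^2L)$.
\end{Proof}

\noindent{\bf Proof of Lemma~\ref{lem:flat}:} Fix $L$. By symmetry $\gamma$ is the same for the four axis directions, so take $v=(L,0)$. Let $M_p(\kappa)=\avg_\omega|\hat f(\omega)|^p$, with $f$ as in (\ref{gamma}). Parseval's identity gives $M_2\ge cb^2/L^2=cq^{-2}$. The support of $f$ lies in $(-b,b)^2$, so no sums wrap around modulo $4b$, and
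\begin{align*}
M_4(\kappa)=\sum_{z^1+z^2=z^3+z^4}f(z^1)f(z^2)\overline{f(z^3)f(z^4)}.
\end{align*}
After translation by $v$, each term is a coefficient of size $O(L^{-4})$, independent of $\kappa$, times $e^{\ii\kappa(|z^1|+|z^2|-|z^3|-|z^4|)}$ with all four points in $\Omega$.

The weight $\rho(t)=(2\sin(t/2)/t)^2$ is nonnegative, is bounded below on $[1,2]$, and has Fourier transform supported in $[-1,1]$. We have $M_4\ge0$ for all real $\kappa$, and $\kappa_0\ge L$ by (\ref{choice}). Hence
\begin{align*}
\int_1^2M_4(\kappa_0t)\,dt&=O\Big(\int_{\mathbb R}M_4(\kappa_0t)\rho(t)\,dt\Big)\\
&=O(L^{-4}\mathcal N)=O(n^\delta q^{-4}),
\end{align*}
by Lemma~\ref{lem:count}. By Markov's inequality, $M_4\le n^{2\delta}q^{-4}$ outside a fraction $O(n^{-\delta})$ of the octave. For the other carriers, H\"older's inequality gives
\begin{align*}
\gamma^2=M_1^2\ge M_2^3/M_4\ge cn^{-2\delta}q^{-2}.
\end{align*}
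A union bound over the $O(\log n)$ values of $L$ completes the proof.\hfill$\blacksquare$

\end{document}
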